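# Optimal Learning Curves for Sign-Flipped Ensemble Teachers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the smallest generalization error that a student can attain in the nonlinear ensemble-teacher model of Utsumi, Miyoshi and Okada. We treat Gaussian inputs and $K$ teachers made by independently flipping signs of the components of a Gaussian true teacher. The dimension $N$ tends to infinity first. The constants depend only on the flip probability, and not on $K$ or on the number $tN$ of examples. When the teachers answer in turn, the optimal error decays successively as $t^{-1/2}$, $t^{-2}$ and $t^{-1}$. When they answer randomly and anonymously, the successive exponents are $1/2,\,0,\,3,\,1/2,\,2,\,1$, with crossovers at $t=K,\,K^2,\,K^{11/5},\,K^{7/3},\,K^{5/2}$. Both curves end at a value exponentially small in $K$, whereas Hebbian learning stops at order $K^{-1/2}$. The lower bounds cover batch learning, and a student that reads each example once attains them. For anonymous teachers and $K\ll t\ll K^2$, Hebbian learning is asymptotically optimal, including the constant.

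**Keywords:** ensemble teachers, on-line learning, generalization error, lower bound

## 1. Introduction

A learning curve reflects both the learning rule and the information in the examples. To judge a rule, we need the curve of the best possible student. This is especially so when the examples come from imperfect teachers, because a residual error may then be the fault of either the rule or the teachers.

Miyoshi and Okada [1] introduced a linear student that learns from $K$ ensemble teachers placed around an unobserved true teacher. Utsumi, Miyoshi and Okada [2] solved the nonlinear version. For independently generated teachers, their Hebbian student has an error of order $t^{-1/2}+K^{-1/2}$. Their equations do not depend on whether the teachers answer in turn or randomly. Later work treated mobile teachers [3] and a margin rule that interpolates between perceptron and Hebbian learning [4].

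Anonymous teachers also form a mixture of linear classifiers. Sun, Ioannidis and Montanari [5] estimated the span of such a mixture from $O(N)$ examples, with a constant that depends on the mixture. Algorithms [6] and statistical query lower bounds [7] are known for general mixtures. For related networks with a fixed number of units, Bayes-optimal learning is described by variational formulas [8, 9]. To our knowledge, the optimal error for the true teacher has not been found as a function of $K$ and $t$.

In this paper we find it, up to constant factors, for independently generated teachers and $N\to\infty$. The answer depends on a feature of the model in [2] that its order parameters do not record: each teacher differs from the true teacher only in signs.

We prove that the examples are worth, up to constants in the noise levels, a direct observation of the teachers in Gaussian noise. It follows that Hebbian learning has the optimal order until $t$ is of order $K$ for teachers used in turn, and of order $K^2$ for anonymous teachers. After that time the optimal error falls faster than $1/t$ over a polynomially long interval, and it finally becomes exponentially small in $K$.

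## 2. Model

Fix $R=R_B\in(0,1)$ and put $\kappa=\sqrt{1-R^2}$. The true teacher $A\in\mathbb R^N$ has independent $\mathcal N(0,1)$ components. The ensemble teachers $B=(B_1,\dots,B_K)$ are
$$B_{ki}=\sigma_{ki}A_i,$$
where the signs $\sigma_{ki}=\pm1$ have mean $R$ and are independent of each other and of $A$. This is the case $q=R_B^2$ of [2].

For weight vectors we write $\langle u,w\rangle=u\cdot w/N$ and $\|u\|^2=\langle u,u\rangle$. The Gram matrix of the teachers converges to
$$\Sigma=\kappa^2I+R^2\mathbf 1\mathbf 1^T .$$

The student receives $M=\lfloor tN\rfloor$ examples $D=(x^m,y^m)_{m\le M}$, where $t\ge1$. The inputs are independent $\mathcal N(0,I/N)$ vectors, and $y^m=\operatorname{sgn}(B_{k_m}\cdot x^m)$. We consider two modes, each with a rescaled time $\alpha$.

* **In turn.** The index $k_m$ runs cyclically through $1,\dots,K$. We put $\alpha=t/K$.
* **Random.** The $k_m$ are independent, uniform and hidden. We put $\alpha=t/K^2$.

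A student is any possibly randomized map from $D$ to a vector $J\ne0$. It may depend on $R$, $K$, $t$ and the mode.

The limit $N\to\infty$ is taken with $K,t$ fixed. "With high probability" (w.h.p.) and $o(1)$ refer to this limit, in probability for random quantities. Positive constants $c,C,C_0,\dots$ depend only on $R$, and $\asymp$ denotes equality up to such constants. The standard normal density and distribution function are $\phi$ and $\Phi$. The coordinate vectors of $\mathbb R^K$ are $e_k$.

## 3. Theory

### 3.1 Generalization error

The generalization error $\epsilon_g$ is the probability that $J$ and $A$ disagree on a new input. It equals their angle divided by $\pi$, so
$$\frac1\pi\left\|\frac J{\|J\|}-\frac A{\|A\|}\right\|\le\epsilon_g\le\frac{\|J-A\|}{\|A\|}.\tag{1}$$
Let $\epsilon^*(K,t)$ be the lower or the upper limit, as $N\to\infty$, of the infimum of $(\mathbb E\epsilon_g^2)^{1/2}$ over all students. Our statements hold for both limits.

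A *Gaussian observation with precision* $\Lambda\succeq0$ consists of the vectors $\Lambda^{1/2}(B_{1i},\dots,B_{Ki})^T+\xi_i$, $i\le N$, with independent standard Gaussian noise. Precisions of independent observations add. For $\Lambda=s^{-2}I+(rK)^{-2}\mathbf 1\mathbf 1^T$, the observation is equivalent to seeing, for each component $a=A_i$,
$$Z_k=\sigma_ka+s\xi_k\quad(1\le k\le K),\qquad Z_0=\bar\sigma a+r\xi_0,\tag{2}$$
where $\bar\sigma=K^{-1}\sum_k\sigma_k$. Each form is obtained from the other by a linear map and independent Gaussian noise. We allow $r=\infty$, meaning that $Z_0$ is absent.

Let $\operatorname{mmse}(s,r)$ be the minimum mean squared error for $a$ in (2). Put
$$\epsilon_\infty=P(\bar\sigma\le0)^{1/2}\asymp K^{-1/4}(1-R^2)^{K/4}.$$
The estimate follows from Stirling's formula and the geometric decay of the binomial tail. The following lemma is proved in Appendix A.

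**Lemma 1.**

(a) $\operatorname{mmse}(s,r)\ge(1+Ks^{-2}+r^{-2})^{-1}$. Even if every $\sigma_ka$ is known, the mean squared error is at least $\epsilon_\infty^2$.

(b) For $K\ge C$, $\operatorname{mmse}(s,r)\ge c\min(s,1)^3/K$. As $K,s\to\infty$, $\liminf K\inf_r\operatorname{mmse}(s,r)\ge\kappa^2/R^2$.

(c) Without $Z_0$, each $\sigma_ka$ can be estimated with mean squared error at most $C(s^3+s^2/K)$, and $a$ with mean squared error at most $C((s^2+s^3)/K+\epsilon_\infty^2)$.

(d) If $s\ge1/K$, then $a$ can be estimated with mean squared error at most $C(r^2+s^3/K+\epsilon_\infty^2)$.

The estimators in (c) and (d) are continuous almost everywhere, grow at most linearly, and respect permutations of the teachers.

### 3.2 Information in one example

For $0\preceq Q\preceq\Sigma$, let $h\sim\mathcal N(0,Q)$ and $v-h\sim\mathcal N(0,\Sigma-Q)$ be independent. Here $v$ represents the internal potentials of the teachers, and $h$ is their known part. With $\omega_k=P(k_m=k)$ and the binary entropy $\mathsf H$, define
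$$p=\sum_k\omega_k\Phi\!\left(\frac{h_k}{\sqrt{1-Q_{kk}}}\right),\qquad \Psi^m(Q)=\mathbb E\,\mathsf H(p).\tag{3}$$
When $Q_{kk}\ge1$, we read the $\Phi$ term as $1\{h_k>0\}$. Then $\Psi^m$ is continuous on all positive semidefinite matrices. Put
$$\Gamma^m_\delta=\begin{cases}C_0\,\delta^{-1}e_{k_m}e_{k_m}^T&\text{in turn},\\ C_0K^{-2}(\delta^{-1}I+\mathbf 1\mathbf 1^T)&\text{random}.\end{cases}$$

**Lemma 2.** There is $C_0$ such that the following hold for $0<\delta\le1$.

(a) If $0\preceq Q\preceq Q'\preceq\Sigma-\delta^2e_ke_k^T$ for every $k$, then
$$\Psi^m(Q)-\Psi^m(Q')\le\tfrac12\operatorname{tr}\Gamma^m_\delta(Q'-Q).$$

(b) If $0\preceq\Delta\preceq\Sigma$, and $\Delta\succeq\delta^2e_ke_k^T$ whenever $\Delta_{kk}>0$, then
$$\Psi^m(\Sigma-\Delta)-\Psi^m(\Sigma)\le\operatorname{tr}\Gamma^m_\delta\Delta.$$

The proof is in Appendix B.

We now connect $\Psi^m$ with actual posteriors. For a $\sigma$-field $\mathcal F$, put $\mu_k=\mathbb E[B_k|\mathcal F]$ and $Q(\mathcal F)_{kl}=\langle\mu_k,\mu_l\rangle$. Call a sequence $\mathcal F=\mathcal F_N$ *pure* if the $KN\times KN$ posterior covariance satisfies $\mathbb E\operatorname{tr}[\operatorname{Cov}(B|\mathcal F)^2]=o(N^2)$.

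**Lemma 3.** Let $\mathcal F$ be pure.

(a) If $\mathcal F'\supset\mathcal F$, then $Q(\mathcal F')\succeq Q(\mathcal F)-o(1)I$.

(b) If $(x^m,k_m)$ is independent of $(B,\mathcal F)$, then the conditional entropy of the label is $\mathsf H(y^m|x^m,\mathcal F)=\mathbb E\Psi^m(Q(\mathcal F))+o(1)$.

*Proof.* Write $Q=Q(\mathcal F)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\langle\mu_k,B_l-\mu_l\rangle^2\le N^{-1}\mathbb E\big[Q_{kk}\|\operatorname{Cov}(B|\mathcal F)\|_{\rm op}\big]\to0.$$
By Jensen's inequality, the same holds with $B_l$ replaced by $\mu_l'=\mathbb E[B_l|\mathcal F']$. Thus $Q(\mathcal F')-Q$ is the Gram matrix of the vectors $\mu'_k-\mu_k$, up to $o(1)$. This proves (a).

Let $B'$ be an independent copy of $B$ given $\mathcal F$. Purity gives $\langle B_k-\mu_k,B_k'-\mu_k\rangle=o(1)$. Hence $\langle B_k,B_k'\rangle$ and $\langle B_k,\mu_k\rangle$ both equal $Q_{kk}+o(1)$. Also $\|B_k\|=1+o(1)$ and $Q_{kk}\le1+o(1)$. With $\zeta$ standard normal, put
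$$f(x)=\mathbb E[\operatorname{sgn}(B_k\cdot x)|x,\mathcal F],\qquad \tilde f(x)=\mathbb E_\zeta\operatorname{sgn}\big(\mu_k\cdot x+(1-Q_{kk})_+^{1/2}\zeta\big).$$
The signs of two centered Gaussians with correlation $\rho$ have correlation $(2/\pi)\arcsin\rho$. Therefore $\mathbb E_xf^2$, $\mathbb E_xf\tilde f$ and $\mathbb E_x\tilde f^2$ agree up to $o(1)$, and $f-\tilde f\to0$ in $L^2$. Given $\mathcal F$, the vector $(\mu_k\cdot x)_k$ has law $\mathcal N(0,Q)$. Uniform continuity of $\mathsf H$ gives (b). ∎

### 3.3 Lower bounds for an arbitrary student

We first show that the signs of small components stay hidden, even from a student who is given much extra information.

**Lemma 4.** There is $c_1\in(0,1)$ with the following property. Put $\delta_0=c_1(1+\alpha)^{-3}$ and $\lambda_0=3C_0\alpha/\delta_0$. Let $\mathcal G_k$ be generated by $A$, the $B_l$ with $l\ne k$, the examples $D$, an observation $\sqrt{\lambda_0}B_k+\xi$ in standard Gaussian noise, and any independent randomness. Every $\mathcal G_k$-measurable vector $\hat B$ satisfies $\|\hat B-B_k\|>\delta_0$ w.h.p. Consequently,
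$$Q(\mathcal G_k)\preceq\Sigma-\delta_0^2e_ke_k^T+o(1)I.\tag{4}$$

*Proof.* Choose $\vartheta\in(0,1/2)$ with $\mathsf H(\vartheta)+\log\frac{1+R}2\le-2\vartheta$. For a small constant $\beta\le1$, put
$$\ell=\beta(1+\alpha)^{-2},\qquad \delta_0^2=\vartheta\ell^3/10,\qquad S=\{i:\ell\le|A_i|\le2\ell\}.$$
W.h.p. $|S|\ge\ell N/10$. Let $\mathcal S$ reveal $A$ and all signs except the $\sigma_{ki}$ with $i\in S$. Then $Q(\mathcal S)\to Q_0=\Sigma-\delta^2e_ke_k^T$ for some $0<\delta^2\le4\ell^3$. Let $\mu_l=\mathbb E[B_l|\mathcal S]$.

Define a reference law $P_0$ with the same teachers and inputs. Under $P_0$, the labels are drawn with the probability $p$ of (3), using $Q_0$ and $h_l=\mu_l\cdot x^m$. The Gaussian observation is centered at $\sqrt{\lambda_0}\mu_k$.

Given the teachers, the labels contribute independent terms to $\log(dP/dP_0)$. Each term is bounded by an $N$-independent multiple of $1+(\mu_k\cdot x^m)^2$, and its mean tends to $\Psi^m(Q_0)-\Psi^m(\Sigma)$. The law of large numbers and Lemma 2(b) give, under $P$,
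$$\frac1N\log\frac{dP}{dP_0}\le2C_0\alpha\delta+\frac{\lambda_0\delta^2}2+o(1)\le C\alpha\ell^{3/2}+o(1)\le C\sqrt\beta\,\ell+o(1).$$
Here $C$ does not depend on $\beta$. Choose $\beta$ so that $C\sqrt\beta<\vartheta/10$.

Suppose that $\|\hat B-B_k\|\le\delta_0$ and $|S|\ge\ell N/10$. Then $\operatorname{sgn}(\hat B_iA_i)$ differs from $\sigma_{ki}$ at no more than $\vartheta|S|$ sites of $S$. Under $P_0$ the hidden signs are independent of $\hat B$ given $\mathcal S$. The conditional probability of such a guess is therefore at most
$$e^{|S|\mathsf H(\vartheta)}\left(\tfrac{1+R}2\right)^{|S|}\le e^{-2\vartheta\ell N/10}.$$
Its probability under $P$ is thus at most $e^{-\vartheta\ell N/10}+o(1)$.

Finally, the conditional mean of the teachers' Gram matrix given $\mathcal G_k$ is $\Sigma+o(1)$. It differs from $Q(\mathcal G_k)$ only in the entry $(k,k)$, where it is larger by the posterior mean squared error of $B_k$. That error is at least $\delta_0^2-o(1)$, which proves (4). ∎

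Next we replace the examples, one at a time, by Gaussian observations. Interpolation to a Gaussian channel is familiar from [8]. The use of an auxiliary variable comes from the theory of less noisy channels [10], and the use of extra noise to obtain purity is as in [11].

We need two identities [12, 13]. Let $X$ have finite fourth moments, let $Y_\lambda=\sqrt\lambda X+\xi$ with standard Gaussian $\xi$ independent of $(X,\mathcal F)$, and let $\mathsf C_\lambda=\operatorname{Cov}(X|\mathcal F,Y_\lambda)$. Then
$$\frac d{d\lambda}I(X;Y_\lambda|\mathcal F)=\frac12\mathbb E\operatorname{tr}\mathsf C_\lambda,\qquad \frac d{d\lambda}\mathbb E\operatorname{tr}\mathsf C_\lambda=-\mathbb E\operatorname{tr}\mathsf C_\lambda^2.\tag{5}$$

**Proposition 1.** Put $s^{-2}=2C_0\alpha/\delta_0$. Put $r^{-2}=C_0t$ in the random mode and $r=\infty$ in turn. Then
$$\liminf_{N\to\infty}\mathbb E\|A-\mathbb E[A|D]\|^2\ge\operatorname{mmse}(s,r).$$

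*Proof.* Fix $\gamma>0$ and let $U=\sqrt\gamma A+\xi$, with fresh standard Gaussian noise. Write $\Gamma^m=\Gamma^m_{\delta_0}$. Let $Y^m$ be a Gaussian observation with precision $\Gamma^m/N$. Let $W_\eta$ be one with precision $\eta I$, where $0\le\eta\le\eta_0=C_0\alpha/(2\delta_0)$. All noises are independent.

For large $N$, the total precision of $Y^1,\dots,Y^M,W_\eta$ is at most that of the observation $Z$ in (2), and its diagonal entries are at most $\lambda_0$.

Let $\mathcal H=\mathcal H_{m,\eta}$ be generated by the first $m-1$ examples, $Y^{m+1},\dots,Y^M$ and $W_\eta$. Let $\mathcal H'$ also include $U$. By (5), the integral over $\eta$ of $\mathbb E\operatorname{tr}[\operatorname{Cov}(B|\mathcal H)^2]$ is at most $KN$, and likewise for $\mathcal H'$. Both integrands are therefore at most $N^{3/2}$ outside a vanishing fraction of the pairs $(m,\eta)$. Along any sequence of the remaining pairs, $\mathcal H$ and $\mathcal H'$ are pure. The errors $o(1)$ below are thus uniform over these pairs.

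Given the other teachers, our Gaussian observations amount to an observation of $B_k$ with precision at most $\lambda_0$. We may therefore realize $\mathcal H'\subset\mathcal G_k$. By Lemma 3(a) and (4), the pair $(Q(\mathcal H),Q(\mathcal H'))$ approaches the compact set in Lemma 2(a), with $\delta=\delta_0$.

Let $\mathsf M(\mathcal F)=\Sigma-\mathbb EQ(\mathcal F)$ be the mean squared error matrix. The entries of $Q$ have bounded second moments, so Lemmas 2(a) and 3(b) give
$$I(U;x^m,y^m|\mathcal H)\le\tfrac12\operatorname{tr}\Gamma^m\big(\mathsf M(\mathcal H)-\mathsf M(\mathcal H')\big)+o(1).\tag{6}$$
On the other hand, (5) gives
$$\begin{aligned}I(U;Y^m|\mathcal H)&=I(B;Y^m|\mathcal H)-I(B;Y^m|\mathcal H')\\&\ge\tfrac12\operatorname{tr}\Gamma^m\big(\mathsf M(\mathcal H_{m,\eta+L/N})-\mathsf M(\mathcal H')\big),\end{aligned}\tag{7}$$
where $L=\|\Gamma^m\|_{\rm op}$. After averaging over $\eta$, the shift $L/N$ changes (7) by $O(1/N)$. All terms in (6) and (7) are bounded, so the exceptional pairs contribute $o(1)$ on average.

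Subtract (7) from (6), sum over $m$, and average over $\eta$. The left side telescopes to the average of
$$I(U;D,W_\eta)-I(U;Y^1,\dots,Y^M,W_\eta).$$
Hence $I(U;D)\le I(U;Z)+o(N)$.

Since $U$ is independent of $D$ and $Z$ given $A$, this says that $I(U;A|D)\ge I(U;A|Z)-o(N)$. Using (5) again,
$$\mathbb E\|A-\mathbb E[A|D]\|^2\ge\frac{2I(U;A|D)}{\gamma N}\ge\mathbb E\|A-\mathbb E[A|Z,U]\|^2-o(1).$$
The last expectation does not depend on $N$. It tends to $\operatorname{mmse}(s,r)$ as $\gamma\to0$. ∎

**Proposition 2.** In both modes,
$$\liminf_{N\to\infty}\mathbb E\|A-\mathbb E[A|D]\|^2\ge c\min\{t^{-1},(K\alpha)^{-2}\}.$$

*Proof.* Put $\delta=\min\{t^{-1/2},(K\alpha)^{-1}\}$. Write $A=\sqrt{1-\delta^2}A'+\delta A''$ with independent standard Gaussian vectors. Let $\mathcal S$ reveal $A'$ and all signs. It is pure, because the sites remain independent, and $Q(\mathcal S)\to\Sigma-\delta^2\Sigma$. Since $\Sigma\succeq\kappa^2I$, Lemmas 2(b) and 3(b) give
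$$\begin{aligned}I(A;D|\mathcal S)&\le\sum_m\big[\mathsf H(y^m|x^m,\mathcal S)-\mathsf H(y^m|x^m,B)\big]\\&\le CN(K\alpha\delta+t\delta^2)+o(N)\le C'N.\end{aligned}$$
The Gaussian distribution maximizes entropy at a given variance. Hence the mean squared error is at least $\delta^2\exp(-2I(A;D|\mathcal S)/N)\ge c\delta^2$. ∎

### 3.4 Hebbian learning and its refinement

We now convert examples into Gaussian observations. Let $V$ be a subspace of bounded dimension, with orthogonal projection $P_V$. Let $g_1,\dots,g_K$ be uniformly bounded functions of $P_Vx$. Both are fixed before a new batch of $\tau N$ examples is drawn. Conditionally on the teachers and the past,
$$T_k:=\frac1\tau\sum_my^mg_k(x^m)x^m=\mathbb ET_k+\Xi_k+o(1)\tag{8}$$
in the norm $\|\cdot\|$. The vectors $(\Xi_{ki})_k$ are independent over $i$ and are centered Gaussian with covariance $(\mathbb Eg_kg_l/\tau)_{kl}$.

To see this, split each input along $V+\operatorname{span}(B)$ and its orthogonal complement. The first part has bounded dimension and obeys the law of large numbers. The second part is independent of the coefficients $y^mg_k(x^m)$. Its weighted sum is therefore Gaussian given those coefficients, and its covariance obeys the law of large numbers. Filling in the finitely many missing Gaussian directions changes it by $o(1)$.

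Taking $g=1$ gives the Hebbian student,
$$J_{\rm Hebb}(\tau)=\sqrt{2/\pi}\;K^{-1}\sum_kB_k+\tau^{-1/2}\xi+o(1).\tag{9}$$
As found in [2], its limiting error satisfies
$$\tan^2(\pi\epsilon_g)=\frac1{R^2}\left(\frac{\kappa^2}K+\frac\pi{2\tau}\right).\tag{10}$$

Put $J_0=J_{\rm Hebb}(1)$. By (9), its direction cosine $\rho_k$ with each $B_k$ lies in $(R^2/2,1)$ w.h.p.

Write $B_k^V=P_VB_k$. In the random mode, call a subspace $V$ of bounded dimension, computed from past examples, *admissible* if it contains $J_0$ and the Gram matrix of the $B_k^V$ is at least $\kappa^2I/3$ w.h.p. Adding vectors preserves this property. In turn, every subspace of bounded dimension computed from past examples is called admissible, including $\{0\}$.

The next lemma uses the mirroring method of [5].

**Lemma 5.** In the random mode, an admissible subspace can be found from $(1+C_1K^2)N$ examples.

*Proof.* After computing $J_0$, use $\tau N$ examples to form
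$$\mathsf S=\tau^{-1}\sum_my^m\operatorname{sgn}(J_0\cdot x^m)\,x^m(x^m)^T.$$
For $\tau\ge1$, Bernstein's inequality and a $1/4$-net of the sphere give $\|\mathsf S-\mathbb E\mathsf S\|_{\rm op}\le C\tau^{-1/2}$ w.h.p. The expectation is over the new examples. For a Euclidean unit vector $w\perp J_0$, Gaussian integration by parts gives
$$w^T(\mathbb E\mathsf S)w=s_0-\frac1K\sum_k\frac{2\rho_k}{\pi\sqrt{1-\rho_k^2}}\cos^2(w,B_k),\tag{11}$$
where $s_0=\mathbb E[y\operatorname{sgn}(J_0\cdot x)]$.

Let $V$ be spanned by $J_0$ and the $K$ lowest eigenvectors of the compression of $\mathsf S$ to $J_0^\perp$. The subtracted form in (11) has rank at most $K$. By Weyl's inequality, $w^T\mathsf Sw\ge s_0-C\tau^{-1/2}$ for unit $w\perp V$. Hence $\sum_k\cos^2(w,B_k)\le CK\tau^{-1/2}$ for all such $w$.

For $\tau=C_1K^2$ with $C_1$ large, the Gram matrix of the $B_k-B_k^V$ thus has norm at most $\kappa^2/2$. Subtracting it from $\Sigma+o(1)$ proves the lemma. ∎

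Inside a subspace of bounded dimension, the teachers can be separated cheaply by the method of moments; compare [6].

**Lemma 6.** If $V$ is admissible, then $\lceil\sqrt N\rceil$ new examples determine all $B_k^V$ with error $o(1)$. In the random mode this holds up to a permutation.

*Proof.* Let $\xi$ and $b_k$ be the coordinates of $\sqrt Nx$ and $B_k/\sqrt{B_k\cdot B_k}$ in a Euclidean orthonormal basis of $V$. In turn, teacher $k$ gives $\mathbb E[y\xi]=\sqrt{2/\pi}\,b_k$, which suffices.

In the random mode, for a unit vector $w$ and the Hermite polynomial $\mathrm{He}_j$,
$$\mathbb E[y\,\mathrm{He}_j(w\cdot\xi)]=\frac{\gamma_j}K\sum_k(w\cdot b_k)^j,$$
where $\gamma_j=\mathbb E[\operatorname{sgn}(\zeta)\mathrm{He}_j(\zeta)]\neq0$ for odd $j$. Thus the odd moments of $\nu=\sum_k\delta_{b_k}$ of order below $4K$ are estimated consistently.

W.h.p. the $b_k$ lie in the part of the unit ball whose coordinate along $J_0$ is at least $R^2/2$. Suppose that two measures $\nu,\nu'$ of this kind have the same odd moments of order below $4K$. Then $\nu-\nu'$ minus its reflection through the origin has at most $4K$ atoms and annihilates all polynomials of degree below $4K$. By interpolation it is zero. The reflected supports are disjoint from the original ones, so $\nu=\nu'$.

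The moment map is therefore injective on a compact set of multisets, and its inverse is continuous. Matching moments on a grid of mesh $1/\log N$ proves the lemma. ∎

The main step weights each example by its closeness to the estimated boundary of a teacher. This is in the spirit of the modulated Hebbian rule of [14].

**Proposition 3.** Let $V$ be admissible and suppose that $\max_k\|B_k-B_k^V\|\le\delta$ w.h.p. Take $\tau N+o(N)$ unused examples from $D$, and let $\alpha'$ be $\tau/K$ in turn and $\tau/K^2$ in the random mode. From them the student can produce, up to $o(1)$ and a permutation of the teachers, the observation (2) with
$$s^2=C_2\delta/\alpha',\qquad r^2=C_2/\tau\ \text{ (random)},\qquad r=\infty\ \text{ (in turn)}.$$
Here $C_2\ge1$.

*Proof.* Put $\delta_k=\|B_k-B_k^V\|$ and $g_k(x)=\delta_k^{-1}\phi(B_k^V\cdot x/\delta_k)$. Lemma 4, applied to the estimates of Lemma 6, shows that $\delta_k\ge\delta_0/2$ w.h.p. The $g_k$ are therefore bounded. Replacing $B_k^V$ and $\delta_k^2=1-\|B_k^V\|^2+o(1)$ by their estimates changes everything below by $o(1)$.

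Consider the random mode. Let $Q$ be the Gram matrix of the $B_k^V$. The quantity $G_{kl}=\mathbb Eg_kg_l$ is a bivariate normal density at the origin:
$$G_{kl}=\frac1{2\pi\sqrt{1-Q_{kl}^2}}+o(1).$$
The Schur product theorem and $Q\succeq\kappa^2I/3$ give $Q^{\circ j}\succeq(\kappa^2/3)\operatorname{diag}(Q_{kk}^{j-1})$ for the entrywise powers with $j\ge1$. Expanding $G$ in powers of $Q_{kl}$, we obtain w.h.p.
$$2\pi G\succeq\mathbf 1\mathbf 1^T+\frac{\kappa^2}3\operatorname{diag}\big((1-Q_{kk}^2)^{-1/2}-1\big)-o(1)I\succeq c(\delta^{-1}I+\mathbf 1\mathbf 1^T).\tag{12}$$

Gaussian integration by parts in $V^\perp$ gives
$$P_{V^\perp}\mathbb ET_k=\frac2K\sum_lG_{kl}(B_l-B_l^V).$$
By (8), the vectors
$$B_k^V+\frac K2\sum_l(G^{-1})_{kl}P_{V^\perp}T_l$$
equal $B_k$ plus Gaussian noise with covariance $K^2G^{-1}/(4\tau)$, up to $o(1)$.

By (12), the student can add independent noise to bring this covariance to the deterministic matrix $(s^{-2}I+(rK)^{-2}\mathbf 1\mathbf 1^T)^{-1}$. Up to $o(1)$, the total noise is then independent of the teachers and the past. Its law is invariant under permutations, so the unknown labelling of the teachers does not affect it.

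In turn, apply the same calculation to the $\alpha'N$ examples of each teacher separately. The noise variance is $1/(4\alpha'G_{kk})\le C\delta/\alpha'$. ∎

We apply the estimators of Lemma 1 site by site to the output of Proposition 3. The empirical law of the sites converges to that of (2), together with its second moments. By the last sentence of Lemma 1, the squared errors converge in probability to the mean squared errors bounded there.

## 4. Results and Discussion

Let $\chi=0$ in turn and $\chi=1$ in the random mode. Define
$$\mathcal E(K,t)=\min\left\{\frac1{\sqrt t},\ \frac1{\sqrt K\,\alpha^2}+\frac1{K\alpha}\right\}+\frac{\chi}{\sqrt K\,(1+\alpha)^3}+\epsilon_\infty.$$

**Theorem 1.** In the model of §2, in both modes and for all $K\ge1$ and $t\ge1$,
$$c\,\mathcal E(K,t)\le\epsilon^*(K,t)\le C\,\mathcal E(K,t),$$
where $c,C$ depend only on $R$. Every student also satisfies $\liminf_N\mathbb E\epsilon_g\ge c\,\mathcal E$. There is a student with $\epsilon_g\le C\mathcal E$ w.h.p. that reads each example once and, for fixed $K$ and $t$, runs in time polynomial in $N$.

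*Proof of the lower bound.* By (1), it suffices to bound the mean squared error for $A$. It is at least $\epsilon_\infty^2$ by Lemma 1(a), which settles bounded $K$.

In Proposition 1 we have $s^{-2}\asymp\alpha(1+\alpha)^3$, so $1+Ks^{-2}+r^{-2}\le C(t+K\alpha^4)$. Lemma 1(a) and (b) give the lower bounds
$$c\min\{t^{-1},K^{-1}\alpha^{-4}\}\qquad\text{and}\qquad cK^{-1}(1+\alpha)^{-6}.$$
Proposition 2 gives $c\min\{t^{-1},(K\alpha)^{-2}\}$. The largest of these four bounds is at least $c\mathcal E^2$.

*Proof of the upper bound.* If $\alpha\le10(C_1+1)$, Hebbian learning suffices by (10). Otherwise, start from an admissible $V_0$, using Lemma 5 in the random mode and $V_0=\{0\}$ in turn. We then alternate Proposition 3 with sitewise estimation, as mini-batch message passing does [15].

Use batches with rescaled lengths $\alpha_j=2^{j-n}\alpha/4$, $j=1,\dots,n$, where $n$ is chosen so that $1\le\alpha_1<2$. In total this uses fewer than $M$ examples. After batch $j$, estimate the teachers by Lemma 1(c). Let $V_j$ be spanned by $V_0$ and these estimates.

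Put $d(u)=u^{-3}+(Ku)^{-1}$. We claim that, for a large constant $L\ge2$, all teachers are within $Ld(\alpha_j)$ of $V_j$ w.h.p.

Before batch $j$ they are within $8Ld(\alpha_j)$ of $V_{j-1}$. This is trivial for $j=1$, and it follows by induction from $d(u/2)\le8d(u)$ for later $j$. Proposition 3 therefore gives $s_j^2=8C_2Ld(\alpha_j)/\alpha_j$. The definition of $d$ implies
$$\left(\frac{d(u)}u\right)^{3/2}\le d(u)^2,\qquad\frac{d(u)}{Ku}\le d(u)^2.$$
By Lemma 1(c), the new squared error is at most $CL^{3/2}d(\alpha_j)^2+o(1)$, with $C$ independent of $L$. This is below $L^2d(\alpha_j)^2$ for large $L$, proving the claim.

The last batch has $s^2\asymp\alpha^{-4}+K^{-1}\alpha^{-2}$. By Lemma 1(c), it yields $J$ with
$$\|J-A\|\le C\big(K^{-1/2}\alpha^{-2}+(K\alpha)^{-1}+\epsilon_\infty\big)\quad\text{w.h.p.}$$
This is at most $C\mathcal E$ in turn, and also in the random mode when $\alpha\ge K^{1/3}$.

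In the random mode with $\alpha\le K^{1/3}$, we have $s\asymp\alpha^{-2}$, $s\ge1/K$ and $r^2\asymp1/t$. Lemma 1(d) then gives
$$\|J-A\|\le C\big(t^{-1/2}+K^{-1/2}\alpha^{-3}+\epsilon_\infty\big)\le C\mathcal E\quad\text{w.h.p.}$$
Equation (1) completes the upper bound. Every step uses the examples only through running sums, and every step takes time polynomial in $N$.

*Proof of the bound on the mean.* Let $J_*$ be the student just constructed, with error at most $C\mathcal E$ w.h.p. Given any student $J$, replace it by $J_*$ whenever their angle exceeds $2\pi C\mathcal E$. W.h.p. the new student has error at most $\min\{\epsilon_g(J),3C\mathcal E\}$. The lower bound applied to it gives $c^2\mathcal E^2\le3C\mathcal E\,\mathbb E\epsilon_g(J)+o(1)$. ∎

For teachers used in turn, Theorem 1 reads as follows.

| Time | Order of $\epsilon^*$ |
|---|---|
| $1\le t\le K$ | $t^{-1/2}$ |
| $K\le t\le K^{3/2}$ | $K^{3/2}t^{-2}$ |
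| $t\ge K^{3/2}$ | $t^{-1}+\epsilon_\infty$ |

For anonymous teachers there are six ranges.

| Time | Order of $\epsilon^*$ |
|---|---|
| $1\le t\le K$ | $t^{-1/2}$ |
| $K\le t\le K^2$ | $K^{-1/2}$ |
| $K^2\le t\le K^{11/5}$ | $K^{11/2}t^{-3}$ |
| $K^{11/5}\le t\le K^{7/3}$ | $t^{-1/2}$ |
| $K^{7/3}\le t\le K^{5/2}$ | $K^{7/2}t^{-2}$ |
| $t\ge K^{5/2}$ | $Kt^{-1}+\epsilon_\infty$ |

On the plateau we can also identify the constant.

**Theorem 2.** In the random mode, let $K\to\infty$ after $N\to\infty$, with $t/K\to\infty$ and $t/K^2\to0$. Then
$$\sqrt K\,\epsilon^*(K,t)\longrightarrow\frac{\sqrt{1-R^2}}{\pi R},$$
and Hebbian learning attains this limit.

*Proof.* Equation (10) gives the upper bound. Since $\alpha\to0$, the noise level $s$ in Proposition 1 tends to infinity. Lemma 1(b) and (1) give the lower bound. ∎

These theorems say how far the results of [2] can be improved for independent teachers. While $\alpha$ is bounded, no student gains more than a constant factor over Hebbian learning. When $K$ and $\alpha$ both tend to infinity, the possible gain is unbounded. The two modes, which have identical Hebbian curves, also separate. At $t=K^2$, for example, their optimal errors are of order $K^{-2}$ and $K^{-1/2}$.

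The exponents can be interpreted as follows. At noise level $s$, only components with $|A_i|\lesssim s$ have uncertain signs, and they leave an error $s^{3/2}$ in each teacher. A smaller error in the teachers makes the examples near their boundaries more informative. The balance $s^2\asymp s^{3/2}/\alpha$ gives $s\asymp\alpha^{-2}$. That a scarcity of nearby hypotheses can produce such fast power laws is known from [16].

Anonymous examples, in addition, measure the mean teacher with accuracy $t^{-1/2}$. This accuracy helps at a site only after its signs have been resolved. The unresolved sites produce the $t^{-3}$ range. Once their contribution is small enough, the $t^{-1/2}$ law returns. The plateau before this resembles the unspecialized phase of a committee machine [9].

The improvement cannot be read from the order parameters $R_B$ and $q$. Teachers of the form $RA+\kappa\xi_k$, with independent Gaussian $\xi_k$, have the same order parameters. For them $\mathbb E[A|B]$ is proportional to $\sum_kB_k$, so the Hebbian steady state is already optimal.

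## 5. Conclusion

We have obtained matching upper and lower bounds for learning a Gaussian true teacher from independently sign-flipped ensemble teachers in the limit $N\to\infty$. The bounds are uniform in the number of teachers and in time. Hebbian learning has the optimal order until the individual teachers can be resolved. From then on, a student that still reads each example once follows a sequence of power laws down to an error exponentially small in $K$. We have not determined the constants outside the plateau, and we have not treated dependent flips.

## Appendix A: Estimation of a single component

We prove Lemma 1.

**(a)** If the signs are revealed, the problem is Gaussian, which gives the first bound. If every $\sigma_ka$ is revealed, only the sign of $a$ is unknown. Majority vote is then the Bayes rule, and it errs with probability at least $\epsilon_\infty^2/2$, independently of $|a|$. The posterior variance is at least $2a^2$ times the posterior error probability. This gives the second bound.

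**(b)** Reveal $b=\bar\sigma a$, which makes $Z_0$ redundant. Let $n$ be the number of positive signs, so that $a$ is a function of $(n,b)$. Consider the window $|\bar\sigma-R|\le L/\sqrt K$, where $L\ge1$ and $K$ is large in terms of $L$ and $R$. We claim that for $|b|\le s$ and $n,n'$ in this window,
$$\mathrm{TV}\big(\mathrm{Law}(Z_1,\dots,Z_K|n,b),\ \mathrm{Law}(Z_1,\dots,Z_K|n',b)\big)\le CL|b|/s.\tag{A.1}$$

First keep $a$ fixed and increase $n$ by one, by flipping a uniformly chosen negative sign. Given the original signs, the likelihood ratio is an average of $K-n\ge cK$ independent variables. Each has mean one and variance $e^{4a^2/s^2}-1\le Cb^2/s^2$. One step thus costs at most $C|b|/(s\sqrt K)$ in total variation, and at most $L\sqrt K$ steps are needed. Next change $a$ to the value $a'$ determined by $(n',b)$. This costs at most $\sqrt K|a-a'|/s\le CL|b|/s$, proving (A.1).

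Take $L=1$. The joint density of $(n,b)$ is at least $c/\sqrt K$ in the window when $|b|\le1$. Pair values of $n$ in the lower half of the window with values in the upper half by a fixed shift. There are at least $c\sqrt K$ pairs, and in each the values of $a$ differ by at least $c|b|/\sqrt K$. For $|b|\le c\min(s,1)$, the distance (A.1) is at most $1/2$. The two-point testing bound gives
$$\operatorname{mmse}(s,r)\ge c\int_0^{c\min(s,1)}\frac{b^2}K\,db,$$
which is the first assertion.

For the second, fix $L$ and restrict to the window and to $|b|\le L$. Estimating $a$ is equivalent, after scaling, to estimating
$$\sqrt K\left(a-\frac bR\right)=-\frac{b\sqrt K(\bar\sigma-R)}{R\bar\sigma}.$$
This quantity is bounded on our event, so we may assume that its estimator is bounded too. As $K\to\infty$, the density of $b$ given $n$ tends uniformly to that of $\mathcal N(0,R^2)$. By (A.1), as $K,s\to\infty$, the restricted law approaches in total variation one in which $n$ is independent of $(b,Z_1,\dots,Z_K)$. Also $\sqrt K(\bar\sigma-R)$ tends in law to $\mathcal N(0,\kappa^2)$. Letting $L\to\infty$ gives the lower bound $R^2\kappa^2/R^4=\kappa^2/R^2$.

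**(c)** Put $u=|a|/s$, $\psi(u)=2\Phi(u)-1$ and $\bar z=K^{-1}\sum_k\operatorname{sgn}Z_k$. Given $a$, the mean of $\bar z$ is $\operatorname{sgn}(a)R\psi(u)$. The function
$$F(u)=\mathbb E|u+\xi|+R\psi(u)$$
has derivative $\psi+2R\phi\ge c$ on $[0,\infty)$. Define
$$\hat u=F^{-1}\Big(\frac1{Ks}\sum_k|Z_k|+|\bar z|\Big),$$
where $F^{-1}=0$ below $F(0)$. Gaussian concentration and Hoeffding's inequality give
$$P(|\hat u-u|>x\mid a)\le Ce^{-cKx^2}.\tag{A.2}$$
The estimate $s\hat u\operatorname{sgn}Z_k$ of $\sigma_ka$ therefore has mean squared error at most
$$Cs^2/K+8\mathbb E[a^2\Phi(-u)]\le C(s^2/K+s^3).$$

Estimate $a$ by $s\hat u\operatorname{sgn}\bar z$. Given $a$, the sign is wrong with probability at most
$$\min\big\{e^{-KR^2\psi(u)^2/2},\ \epsilon_\infty^2+K\Phi(-u)\big\}.$$
For $u\le1$ this is at most $e^{-cKu^2}$. For $u\ge1$ it is at most $\epsilon_\infty^2+\sqrt Ke^{-cK-u^2/4}$, by $\min(x,y+z)\le y+\sqrt{xz}$. Integration gives
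$$\mathbb E[a^2;\ \operatorname{sgn}\bar z\ne\operatorname{sgn}a]\le\epsilon_\infty^2+Cs^3/K.\tag{A.3}$$
Together with (A.2), this proves (c).

**(d)** Keep the sign $\operatorname{sgn}\bar z$, whose cost is bounded by (A.3). Estimate $|a|$ by $|Z_0|\psi(\hat u)/|\bar z|$ if $|\bar z|\ge R/2$, and by $s\hat u$ otherwise.

In the first case, the error in $|a|$ is at most
$$\frac2R\Big(r|\xi_0|+|a|\,|\psi(\hat u)-\psi(u)|+|a|\,|\bar z-\operatorname{sgn}(a)\bar\sigma\psi(u)|\Big).$$
Given $a$, the last difference has mean square $(1-\psi(u)^2)/K\le Ce^{-cu^2}/K$. The difference $\psi(\hat u)-\psi(u)$ obeys the same bound. To see this, use (A.2) and split according to whether $\hat u\ge u/2$. Since $\mathbb E[a^2e^{-cu^2}]\le Cs^3$, the first case contributes at most $C(r^2+s^3/K)$.

For $u\ge2$, the second case has conditional probability at most $e^{-cK}$. By (A.2) and the Cauchy–Schwarz inequality, it contributes at most $Cs^2K^{-1}(P(u\le2)+e^{-cK})$. This is at most $Cs^3/K$ when $s\ge1/K$.

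The regularity and symmetry of the estimators are immediate from their definitions. ∎

## Appendix B: Fisher information of one label

We prove Lemma 2, omitting the superscript $m$. Let $g_k$ be the conditional density of $v_k$ at zero given $h$. Define
$$\mathcal J_Q(w)=\mathbb E\frac{(\sum_k\omega_kw_kg_k)^2}{p(1-p)}=2\,\mathbb E\frac{(\sum_k\omega_kw_kg_k)^2}{p}.$$
The second equality uses the symmetry $h\to-h$. We shall show that
$$\mathcal J_Q(w)\le w^T\Gamma_\delta w\quad\text{if }\Sigma-Q\succeq\delta^2e_ke_k^T\text{ whenever }w_k\ne0.\tag{B.1}$$

This implies the lemma. Write $Q'-Q=\sum_jw^j(w^j)^T$, and add to $h$ a Brownian motion with this covariance per unit time. Then $p$ is a bounded martingale. Since $\mathsf H''(p)=-1/(p(1-p))$, Itô's formula and localization give
$$\Psi(Q)-\Psi(Q')=\frac12\int_0^1\sum_j\mathcal J_{Q+u(Q'-Q)}(w^j)\,du.$$
Part (a) follows directly. For (b), use (B.1) with $\delta\sqrt{1-u}$, together with $\Gamma_{\delta\sqrt{1-u}}\preceq(1-u)^{-1/2}\Gamma_\delta$.

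**One teacher.** Let $\xi$ be standard normal, with conditional law $\mathcal N(\eta,\varsigma^2)$ given some jointly Gaussian information. Let $g$ be its conditional density at $\theta$, and let $p_1$ be its conditional probability of exceeding $\theta$. With $u=(\eta-\theta)/\varsigma$, Mills' inequality gives $g/p_1\le(1+|u|)/\varsigma$.

Weighting by $g/\phi(\theta)$ amounts to conditioning on $\xi=\theta$, and then $u\sim\mathcal N(-\varsigma\theta,1-\varsigma^2)$. For any event $\mathcal B$ determined by the information, the Cauchy–Schwarz inequality gives
$$\mathbb E[g^2/p_1;\mathcal B]\le C\varsigma^{-1}\phi(\theta)(1+|\theta|)\,P(\mathcal B\mid\xi=\theta)^{1/2}.\tag{B.2}$$
Taking $\theta=0$ proves (B.1) in turn.

**Conditioning on the common potential.** In the random mode, write $v=Rz\mathbf 1+\kappa\xi$, where $z,\xi_1,\dots,\xi_K$ are independent standard normals and $z$ is independent of $h$ given $v$. The function $(x,p)\mapsto x^2/p$ is convex. Conditioning on $(h,z)$ in place of $h$ can therefore only increase $\mathcal J_Q$.

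Suppose that $w_k\ne0$. Given $h$ and the other $v_l$, the variance of $v_k$ is at least $\delta^2$. Observing $z$ adds the precision $R^2/(\kappa^2(\kappa^2+KR^2))\le\kappa^{-2}$. Hence $\operatorname{Var}(\xi_k|h,z)\ge\delta^2/2$.

The vector $\eta=\mathbb E[\xi|h,z]$ is uncorrelated with $z$, and so independent of it. Its covariance $\Pi$ satisfies $0\preceq\Pi\preceq I$, and $\Pi_{kk}\le\rho:=1-\delta^2/2$ on the support of $w$.

Fix $z$ and put $\theta=-Rz/\kappa$ and $\bar p=\Phi(-\theta)$. From now on, let $p_k=P(\xi_k>\theta|\eta)$ and $p=K^{-1}\sum_kp_k$, and let $g_k$ be the density of $\xi_k$ at $\theta$ given $\eta$. The change of scale from $v$ to $\xi$ costs only a constant. We must bound $\mathbb E[(w\cdot g)^2/p]$. Split it according to the event $\mathcal B=\{p<\bar p/2\}$. Let $\xi'$ be an independent copy of $\xi$ given $\eta$.

**Outside $\mathcal B$.** The quantity $\mathbb Eg_kg_l$ is the density of $(\xi_k,\xi'_l)$ at $(\theta,\theta)$. It equals $f(\Pi_{kl})$, where Mehler's formula gives
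$$f(x)=\frac{e^{-\theta^2/(1+x)}}{2\pi\sqrt{1-x^2}}=\phi(\theta)^2\sum_{j\ge0}\frac{\mathrm{He}_j(\theta)^2}{j!}x^j.$$
On the support of $w$, the Schur product theorem gives $\Pi^{\circ j}\preceq I\circ\Pi^{\circ(j-1)}\preceq\rho^{j-1}I$ for $j\ge1$. Thus
$$\mathbb E(w\cdot g)^2\le\phi(\theta)^2(\mathbf 1\cdot w)^2+\frac{f(\rho)}\rho|w|^2\le C\phi(\theta)\big((\mathbf 1\cdot w)^2+|w|^2/\delta\big).$$
Divide by $\bar p/2$, use $\phi(\theta)/\bar p\le1+|\theta|$, and average over $z$. The contribution is at most $C((\mathbf 1\cdot w)^2+|w|^2/\delta)$.

**On $\mathcal B$.** The Cauchy–Schwarz inequality gives $(w\cdot g)^2/p\le K\sum_kw_k^2g_k^2/p_k$, with the sum over the support of $w$. It therefore suffices to show that $\mathbb E[g_k^2/p_k;\mathcal B]\le C/(K\delta)$ after averaging over $z$.

Put $\theta_0=R\sqrt{2\log K}$. The density of $\theta$ times $\phi(\theta)$ is proportional to $e^{-\theta^2/2R^2}$. By (B.2), the range $|\theta|>\theta_0$ contributes at most $C/(K\delta)$.

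For $|\theta|\le\theta_0$, let $n$ count the indices $l\ne k$ with $\xi'_l>\theta$. It is binomial with parameters $K-1$ and $\bar p$. By Jensen's inequality,
$$1_{\mathcal B}\le e^{K\bar p/2}\,\mathbb E[e^{-n}|\eta].$$
Since $\Pi^2\preceq\Pi$, we have $\sum_{l\ne k}\Pi_{kl}^2\le1/4$. Given $(\xi'_l)_{l\ne k}$, the variable $\xi_k$ thus has variance at least $3/4$, and its density is at most one. Consequently,
$$\phi(\theta)P(\mathcal B\mid\xi_k=\theta)\le e^{K\bar p/2}\,\mathbb Ee^{-n}\le Ce^{-K\bar p/8}\le CK^{-2}.$$
The last step uses $K\bar p\ge K\Phi(-\theta_0)\ge cK^{\kappa^2/2}$. Substitution into (B.2) gives the required bound $C/(K\delta)$.

Adding the two contributions and dividing by $K^2$ proves (B.1). ∎
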